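# A Complete Non-Termination Criterion for Binary Constraint Logic Programs over Domains with Countably Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static non-termination analysis of constraint logic programs usually unfolds the program and looks for one binary rule that loops on its own. We ask for which constraint domains this method loses nothing. Say that a program *loops* if some query has an infinite derivation. We give a generic logical criterion on a single rule and prove it correct in every domain. If the domain is *small*, i.e., has countably many first order types over each finite signature, the criterion is also complete: a binary program loops if and only if one of its unfoldings satisfies it. Smallness is necessary as well among the semialgebraic domains over the reals that contain the rational difference constraints and admit all first order formulas as constraints. For binary programs with octagonal constraints over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, we show that looping is EXPSPACE-complete. It becomes undecidable if comparisons of any other linear form are admitted, or if rules may have two body atoms and selection is leftmost.

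## 1 Introduction

Non-termination of logic programs has been attacked in two ways. Dynamic methods watch a derivation and prune it when it seems to repeat itself [4]. Static methods compute some binary unfoldings of the program [6] and test each recursive rule so obtained. Payet and Mesnard [20, 21] developed such a test for the generic CLP scheme, based on *derivation neutral filters*. At the end of [20], they ask for conditions on the constraint domain under which useful filters can be computed.

Behind this question lies a more basic one. However good the test on single rules may be, the static method can only find a finite sequence of rules that can be repeated indefinitely. For which domains does every looping program have such a sequence? When the unfoldings are finite in number up to equivalence, Ramsey's theorem provides one, as in size-change analysis [15]. This argument is lost as soon as the constraint $Y=X+1$ is available.

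Much is now known about a single rule with linear constraints [5, 10, 14, 23]. For programs with arbitrary control structure, the closest results concern two special settings, counter machines [13] and algebraic difference equations [19], each with its own proof.

The main contribution of this article is a condition on the constraint domain that makes the static method complete for all binary programs. We call a recursive rule *type neutral* if no finite set of formulas can always tell its head from its body. Such a rule loops. We prove the following.

1. Over a small domain, every sufficiently long derivation of a binary program contains a segment whose unfolding is type neutral (Theorem 1).
2. For octagonal constraints, "sufficiently long" means doubly exponential, and looping of binary programs is EXPSPACE-complete (Theorems 2 and 3).
3. Admitting comparisons of any non-octagonal linear form destroys both completeness and decidability (Theorem 4).
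4. For first order semialgebraic domains over $\mathbb R$ that contain the rational difference constraints, the method is complete if and only if the domain is small (Theorem 5).
5. With two body atoms and leftmost selection, looping is undecidable already for difference constraints (Theorem 6).

Throughout, the question is whether *some* query has an infinite CLP derivation. Equivalently, it is whether the program has ground runs of every finite length. Two neighbouring questions are undecidable for integer difference constraints: whether a *given* query loops, since counter machines can be encoded, and whether there is an *infinite* ground run [1].

Sect. 2 fixes the notation. Sect. 3 presents the criterion and proves it correct and complete. Sect. 4 treats octagonal constraints, and Sect. 5 establishes the limits of the method. Sect. 6 compares our results with earlier ones.

## 2 Preliminaries

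### 2.1 First Order Formulas and Types

Let $\mathcal D$ be a structure with universe $D$ and signature $\Sigma$, where equality is interpreted as identity. We write $\tilde X,\tilde Y$ for sequences of distinct variables and $\tilde a,\tilde b$ for sequences of values.

Let $\Sigma_0\subseteq\Sigma$. An *$n$-type* over $\Sigma_0$ is a maximal set of $\Sigma_0$-formulas with free variables among $X_1,\dots,X_n$, every finite subset of which is satisfiable in $\mathcal D$. A type is closed under conjunction and contains exactly one of $\phi$ and $\neg\phi$ for each such formula $\phi$. Every finitely satisfiable set of such formulas extends to a type.

**Lemma 1 (Compactness).** *Choose a formula $\theta_\pi\in\pi$ in each $n$-type $\pi$. Then finitely many of the sets defined by the $\theta_\pi$ cover $D^n$.*

*Proof.* Otherwise the set of all $\neg\theta_\pi$ is finitely satisfiable, so it extends to a type $\rho$. Then $\rho$ contains both $\theta_\rho$ and $\neg\theta_\rho$. ∎

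**Definition 1 (Small).** $\mathcal D$ is *small* if, for every finite $\Sigma_0\subseteq\Sigma$ and every $n$, there are at most countably many $n$-types over $\Sigma_0$.

For a finite signature, this is the usual notion from model theory [18].

**Lemma 2.** *Let $\mathcal D'$ have the same universe as a small structure $\mathcal D$. If every symbol of $\mathcal D'$ is definable in $\mathcal D$, possibly with parameters, then $\mathcal D'$ is small.*

*Proof.* The definitions of finitely many symbols use finitely many symbols of $\mathcal D$ and a finite number $m$ of parameters. Expand the definitions and replace the parameters by new variables. An $n$-type of $\mathcal D'$ becomes a finitely satisfiable set, which extends to an $(n+m)$-type of $\mathcal D$. The translation commutes with negation, so distinct types have distinct extensions. ∎

### 2.2 Constraint Domains

A *constraint domain* is a structure $\mathcal D$ with a set of formulas called *constraints*. This set contains $\mathit{true}$ and $X=Y$, and is closed under conjunction and under substitution of variables for variables.

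**Example 1.** Domains with finitely many $n$-types for each $n$, such as $(\mathbb Q,<)$, are small. So are all $\omega$-stable structures [18]. These include $\mathbb Q$ and $\mathbb R$ with linear equations and disequations, algebraically closed fields, and differentially closed fields of characteristic zero.

**Definition 2 (Linear Domains).** Let $\mathbb K\in\{\mathbb Z,\mathbb Q,\mathbb R\}$. Let $\Lambda$ be a set of nonzero linear forms with coprime integer coefficients, taken up to sign and renaming, that contains $X$ and $X-Y$. The domain $\mathit{Lin}(\mathbb K,\Lambda)$ has universe $\mathbb K$ and one relation symbol for each comparison
$$F\bowtie k,\qquad F\in\Lambda,\quad k\in\mathbb Z,\quad {\bowtie}\in\{<,\le,=,\ge,>\}.$$
Its constraints are the conjunctions of such comparisons, in which variables may be repeated. Integers are written in binary.

The choice $\Lambda=\{X,\,X-Y\}$ gives the *difference constraints*. The choice $\Lambda=\{X,\,X-Y,\,X+Y\}$ gives the *octagonal* domain $\mathit{Oct}(\mathbb K)$.

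**Lemma 3.** *In $\mathit{Oct}(\mathbb K)$, every formula is equivalent to a Boolean combination of octagonal comparisons. This domain is small.*

*Proof.* We use Fourier–Motzkin elimination. In a conjunction of comparisons, each bound on a variable has the form $\pm X+k$ or $k/2$. Over $\mathbb Z$, first round the bounds and make them non-strict. The variable has a suitable value if and only if each lower bound is compatible with each upper bound, and these conditions are again octagonal.

An $n$-type is therefore determined by the position of each form $X_i\pm X_j$ relative to the integers. This position is an integer, an open unit interval, $+\infty$ or $-\infty$, so there are countably many possibilities. ∎

### 2.3 Operational Semantics

A *rule* has the form $p(\tilde X)\leftarrow c\diamond q(\tilde Y)$, where $\tilde X$ and $\tilde Y$ are disjoint and $c$ is a constraint. The other variables of $c$ are *local*. The rule is *recursive* if $p=q$. In examples, we write terms inside atoms to abbreviate equations. A *program* is a finite set of rules, so programs are binary until Sect. 5.3.

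A *query* has the form $\langle p(\tilde U)\mid d\rangle$, where $d$ is a constraint. Given a fresh variant $p(\tilde X)\leftarrow c\diamond q(\tilde Y)$ of a rule, there is a *derivation step* from this query to
$$\langle q(\tilde Y)\mid \tilde X=\tilde U\land c\land d\rangle,$$
provided that the new constraint is satisfiable in $\mathcal D$. A program *loops* if some query has an infinite derivation. A rule $r$ loops if $\{r\}$ does.

We also need a ground view. A *state* is an atom $p(\tilde a)$ with arguments in $D$. Each solution of the constraint of a rule $r$ gives a *step* of $r$, from the value of its head to the value of its body. A *run* of length $\ell$ is a sequence of $\ell$ consecutive steps. Its *label* is the word formed by the rules used.

A word is *feasible* if it labels a run. The constraint accumulated by a derivation says that its atoms form a run. Hence the rules used in a finite derivation form a feasible word. Conversely, every feasible word arises from a derivation of a query $\langle p(\tilde U)\mid\mathit{true}\rangle$. König's lemma now gives:

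**Lemma 4.** *A program loops if and only if it has runs of every length.*

For a nonempty feasible word $w$, the *unfolding* $r_w$ is obtained by renaming the rules of $w$ apart, equating each body with the next head, and conjoining the constraints. Its head is the first head and its body is the last body. Its steps are exactly the pairs of end states of runs labelled $w$. By Lemma 4, if an unfolding of a program loops, so does the program.

## 3 Loop Inference Using Types

The converse of the last remark can fail.

**Example 2.** The following program over the reals uses an idea of Kari [12]:
$$p(X)\leftarrow 1\le X\le 3\diamond p(2X),\qquad p(X)\leftarrow 3\le X\le 6\diamond p(X/3).$$
Each value in $[1,6]$ has a successor in $[1,6]$, so the program loops. Each unfolding multiplies its argument by some $2^i3^{-j}\neq1$ and confines it to $[1,6]$. So no unfolding loops.

We show in this section that this cannot happen in a small domain. Fix any finite signature $\Sigma_0$ containing the symbols of the program under consideration. Formulas and types are taken over $\Sigma_0$, and the results hold for every such choice.

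### 3.1 Type Neutral Rules

Two states $p(\tilde a)$ and $p(\tilde b)$ *agree* on a set $\Phi$ of formulas if each member of $\Phi$ has the same truth value at $\tilde a$ and at $\tilde b$.

**Definition 3 (Type Neutral).** A rule is *type neutral*, or *TN*, if it is recursive and, for every finite set $\Phi$ of formulas in its head variables, it has a step whose two states agree on $\Phi$.

The step may depend on $\Phi$. In particular, no state has to repeat.

**Example 3.** Over $\mathit{Oct}(\mathbb Z)$, consider
$$r:=\quad p(X,Y,Z)\leftarrow Y<X\land X<Z\diamond p(X+1,Y,Z).$$
No run of $r$ is infinite, either forwards or backwards. For $t\ge1$, there is a step from $p(2t,t,3t)$ to $p(2t+1,t,3t)$. Any given octagonal comparison has the same truth value at both states once $t$ is large. By Lemma 3, $r$ is TN.

**Proposition 1 (Correctness).** *In every constraint domain, a TN rule loops.*

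*Proof.* Let the rule be $p(\tilde X)\leftarrow c\diamond p(\tilde Y)$, with local variables $\tilde Z$. Define
$$\phi_0:=\mathit{true},\qquad \phi_{i+1}(\tilde X):=\exists\tilde Y\,\exists\tilde Z\,\big(c\land\phi_i(\tilde Y)\big).$$
The formula $\phi_i$ says that a run of length $i$ starts at $p(\tilde X)$.

Given $m$, take a step from $p(\tilde a)$ to $p(\tilde b)$ whose states agree on $\{\phi_0,\dots,\phi_m\}$. For $i<m$, $\phi_i(\tilde b)$ implies $\phi_{i+1}(\tilde a)$ because of the step, and hence $\phi_{i+1}(\tilde b)$ by agreement. So $\phi_m(\tilde b)$ holds. As $m$ is arbitrary, Lemma 4 applies. ∎

### 3.2 Completeness over Small Domains

**Theorem 1 (Completeness).** *Let $P$ be a binary program over a small domain. There is a number $N$ such that every feasible word of length $N$ has a nonempty factor $w$ for which $r_w$ is TN. Consequently, the following are equivalent:*

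1. *$P$ loops;*
2. *some unfolding of $P$ is TN;*
3. *some unfolding of $P$ loops.*

The idea is to surround the $i$-th type by a set that a run without TN factors can visit with frequency at most $2^{-i}$. Finitely many of these sets cover all states, but their frequencies add up to less than $1$.

*Proof.* Consider the pairs $(p,\pi)$ where $p$ is a predicate symbol of $P$ and $\pi$ is an $\mathit{arity}(p)$-type. By smallness, they can be arranged in a finite or infinite list $(p_1,\pi_1),(p_2,\pi_2),\dots$

Fix $i$. Let $W_i$ be the finite set of feasible words $w$ with $1\le|w|\le2^i$ such that $r_w$ has $p_i$ in its head and body and is not TN. For each $w\in W_i$, there is a finite set $\Phi_w$ such that no step of $r_w$ has states agreeing on $\Phi_w$.

For each $w\in W_i$ and each $\phi\in\Phi_w$, take whichever of $\phi$ and $\neg\phi$ belongs to $\pi_i$. Let $\theta_i\in\pi_i$ be the conjunction of these formulas, and put
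$$U_i:=\{p_i(\tilde a)\mid \mathcal D\models\theta_i(\tilde a)\}.$$
Any two states of $U_i$ agree on $\Phi_w$ for all $w\in W_i$. Therefore:

> (∗) If a run with label $w$, where $1\le|w|\le2^i$, starts and ends in $U_i$, then $r_w$ is TN.

By Lemma 1, applied to each predicate symbol, there is $m$ such that $U_1,\dots,U_m$ cover all states. Put $N:=2^m$.

Suppose that the label of some run of length $N$ has no factor with a TN unfolding. Consider the first $N$ states of this run. For $i\le m$, divide them into $N/2^i$ blocks of $2^i$ consecutive positions. By (∗), each block has at most one position whose state lies in $U_i$. Since the $U_i$ cover all states,
$$N\le\sum_{i=1}^m\frac N{2^i}<N,$$
a contradiction.

This proves the first claim, and with Lemma 4 it gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is Proposition 1, and $3\Rightarrow1$ was noted in Sect. 2.3. ∎

The theorem also has a dynamic reading. The loop check that stops a derivation at its first TN segment prunes every infinite derivation, within a number of steps that depends only on $P$. It never fires if $P$ does not loop.

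**Corollary 1.** *Consider a small domain in which satisfiability of constraints is decidable. If the looping rules, or the TN rules, are recursively enumerable, then looping of binary programs is decidable.*

*Proof.* Search in parallel for a length with no feasible word and for an unfolding that loops, respectively is TN. By Lemma 4 and Theorem 1, exactly one search succeeds. ∎

**Example 4 (Set Constraints).** Take the finite subsets of $\mathbb N$, with equations between terms built from $\emptyset,\cup,\cap,\setminus$ and comparisons of their cardinalities with constants. Let $\Sigma_0$ contain the set operations.

By the classical quantifier elimination for the algebra of sets, every formula is a Boolean combination of statements "this Venn region has at least $k$ elements". A type thus assigns a size in $\mathbb N\cup\{\infty\}$ to each region, so the domain is small.

By the pigeonhole principle, a recursive rule is TN if and only if there is a set $J$ of regions with the following property: for every $k$, some step has all regions in $J$ of size at least $k$ at both ends, and each other region of equal size at both ends. This is a sentence of Presburger arithmetic in the sizes of the Venn regions of the variables of the rule. By Corollary 1, looping of binary programs is decidable in this domain.

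## 4 Loop Inference with Octagonal Constraints

We now make Theorem 1 quantitative for $\mathit{Oct}(\mathbb K)$. Rewrite each comparison $X\bowtie k$ as $X+X\bowtie2k$. Given a program $P$, choose positive integers as follows:

- $n$ bounds the arities, and $h:=n^2$;
- $v$ bounds the number of variables of a rule;
- $b$ bounds the number of predicate symbols;
- $K_0$ bounds the absolute values of the constants.

### 4.1 A Finite Test for Type Neutrality

The *forms* of a state $p(\tilde a)$ are the numbers $a_i+a_j$ for $i\le j$ and $a_i-a_j$ for $i<j$. There are at most $h$ of them.

**Definition 4 ($K$-Class).** For an integer $K\ge1$, the *$K$-class* of a state consists of its predicate symbol and the position of each of its forms relative to the integers $-K,\dots,K$.

There are at most $b(4K+3)^h$ such classes. The next lemma says that a form may be ignored when it is large compared with the length of the run.

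**Lemma 5 (Stretching).** *Let $K\ge K_0$. Consider a run with label $w$, where $1\le|w|\le L$. Suppose that its two end states have the same $K$-class, and that neither has a form with absolute value in $(K,\,2vLK]$. Then $r_w$ is TN.*

*Proof.* Choose values for the local variables along the run. Let $V$ consist of $0$, all values of variables in the run, and their negatives. Then $|V|\le2vL+1$. Each comparison used in the run compares a difference $x-y$, where $x,y\in V$, with an integer of absolute value at most $K$.

Sort $V$ and cut it into blocks wherever two consecutive elements differ by more than $K$. Each block has diameter at most $2vLK$. Number the blocks by consecutive integers in increasing order, giving number $0$ to the block of $0$. Let $\beta(x)$ be the number of the block of $x$. By symmetry, $\beta(-x)=-\beta(x)$.

For $t\in\mathbb N$, put $\sigma_t(x):=x+t\beta(x)$. This map commutes with negation, and
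$$\sigma_t(x)-\sigma_t(y)=x-y+t\big(\beta(x)-\beta(y)\big).$$
If $x$ and $y$ are in the same block, their difference is unchanged. Otherwise $|x-y|>K$, and the difference keeps its sign while its absolute value increases to infinity with $t$. So $\sigma_t$ preserves every comparison used in the run, and it produces another run labelled $w$.

Now compare a form at the two ends. There are two cases.

- It lies in $[-K,K]$ at both ends. Then it has the same position relative to all integers at both ends, and $\sigma_t$ does not change it.
- It has the same sign and absolute value greater than $2vLK$ at both ends. Then at each end it is a difference between distinct blocks, so it tends to the same infinity at both ends.

Hence any given octagonal comparison has the same truth value at both ends for all large $t$. By Lemma 3, the same holds for any finite set of formulas. ∎

**Theorem 2.** *For a binary program over $\mathit{Oct}(\mathbb K)$, Theorem 1 holds with a number*
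$$N\le\big(4vb(h+2)7^hK_0\big)^{(h+1)^{h+1}}.$$

*Proof.* For $j=0,\dots,h$, define
$$C_j:=b(4K_j+3)^h,\qquad L_j:=2(h+2)C_j,\qquad K_{j+1}:=2vL_jK_j,$$
and put $N:=L_h$.

The $h+1$ intervals $(K_j,K_{j+1}]$ are disjoint. So for each state there is $j$ such that none of its forms has absolute value in $(K_j,K_{j+1}]$. Colour the state with the least such $j$, called its *level*, together with its $K_j$-class. There are at most $C_j$ colours of level $j$.

Consider the first $N$ states of a run of length $N$. If two of them have the same colour, of level $j$, and are at most $L_j$ steps apart, then Lemma 5 gives a TN factor. Otherwise each colour of level $j$ occurs at most $\lceil N/L_j\rceil\le2N/L_j$ times, and
$$N\le\sum_{j=0}^hC_j\frac{2N}{L_j}=\frac{h+1}{h+2}\,N,$$
which is impossible.

Finally, let $A:=4vb(h+2)7^h$. Then $K_{j+1}\le AK_j^{h+1}$, so $AK_{j+1}\le(AK_j)^{h+1}$. The bound follows from $N\le K_{h+1}$. ∎

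### 4.2 The Complexity of Looping

**Theorem 3.** *Let $\mathbb K\in\{\mathbb Z,\mathbb Q,\mathbb R\}$. Looping of binary programs over $\mathit{Oct}(\mathbb K)$ is EXPSPACE-complete. It is hard already when all comparisons have the form $X=k$ or $X-Y=k$. For each fixed bound on the arities, it is in PSPACE.*

*Proof of the upper bounds.* By Theorem 2, Proposition 1 and Lemma 4, $P$ loops if and only if it has a run of length $N$. We show that such a run can be chosen with short numbers. Form its set $V$ of values as in Lemma 5.

First, keeping $0$ fixed, shorten each gap between consecutive elements of $V$ that exceeds $K_0+1$ by an integer, so that it falls in $(K_0,K_0+1]$. This respects negation and preserves all comparisons used in the run. All values now have absolute value at most $vN(K_0+1)$.

Second, let $0=f_0<\dots<f_{d-1}$ be the fractional parts of the elements of $V$, so that $d\le2vN+1$. Replace each value $m+f_i$, where $m\in\mathbb Z$, by $m+i/d$. This map is increasing and commutes with integer translations. It commutes with negation because $f_{d-i}=1-f_i$ for $0<i<d$. So it also preserves all comparisons. Over $\mathbb Z$ we have $d=1$, and nothing changes.

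Each value now has $O(\log(vNK_0))$ bits. A nondeterministic algorithm can guess the run one step at a time, storing only the current step and a counter up to $N$. By Theorem 2, $\log N$ is at most exponential in the size of $P$, and polynomial when $n$ is fixed. Savitch's theorem gives both bounds.

*Proof of the lower bound.* We describe programs as nondeterministic flowcharts with assignments $X:=k$ and $X:=Y+k$, and checks $X=k$ and $X=Y$. A failed check blocks the run. A flowchart translates in polynomial time into a program of the required form, with one predicate symbol per node and one argument per register. The difficulty is that a run may start at any node, with any register contents.

A *$B$-tester* is a flowchart with an entry, an exit and an input register $T$, such that:

- **(T1)** the lengths of all its runs are bounded;
- **(T2)** from the entry, whatever the other registers contain, the exit is reachable if and only if $T\in\{0,\dots,B-1\}$.

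A flowchart whose registers are disjoint from those of a tester can use it through an instruction `test(X)`. All calls share one copy of the tester and one fresh register $R$. Call number $i$ performs $T:=X$ and $R:=i$ and jumps to the entry. An edge with the check $R=i$ leads from the exit to the continuation of that call.

A run may start in the middle of a call, but by (T1) it stays there for boundedly many steps. Every later call takes bounded time, preserves the caller's registers, and can return only to its own continuation. It can return if and only if $X\in\{0,\dots,B-1\}$.

A choice between the checks $T=0$ and $T=1$ is a $2$-tester. From a $B$-tester, we build a $B^2$-tester with input $T'$:

```
entry: Y := 0; I := 0; J := 0
loop:  test(I); test(J)
       either  check Y = T'; goto exit
       or      Y := Y+1; J := J+1; goto loop
       or      Y := Y+1; I := I+1; J := 0; goto loop
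```

After the first visit to `loop`, the pairs $(I,J)$ that pass both tests increase lexicographically within $\{0,\dots,B-1\}^2$. So there are at most $B^2$ passes, which gives (T1). From the entry, $Y=m-1$ at the $m$-th pass, and some run makes $B^2$ passes. This gives (T2).

Each squaring adds a constant number of nodes and registers. We thus obtain a $B$-tester with $B=2^{2^k}$ in time polynomial in $k$.

Now take a deterministic counter machine $M$ and a number $k$ in unary. It is EXPSPACE-hard to decide whether $M$, started with zero counters, halts within $B=2^{2^k}$ steps, the halt instruction included. Indeed, a counter machine simulates a halting Turing machine that uses space $s$ in $2^{O(s)}$ steps [9], and it can be made to diverge on rejection.

Translate $M$ into a flowchart with one more register $E$:

- every instruction is preceded by `test(E); E := E+1`;
- an increment of $C$ becomes `C := C+1`;
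- a conditional decrement becomes a choice between `check C = 0` and `C := C-1; test(C)`, each followed by the appropriate jump;
- the halt instruction resets $E$ and all counters to $0$, and jumps to the first instruction.

If $M$ halts within $B$ steps, its counters stay below $B$, and the flowchart can repeat this computation forever. Conversely, the tests of $E$ bound the length of a run without a complete reset. So a sufficiently long run contains two consecutive complete resets. Between them lies a correct halting computation of $M$ from zero counters, of at most $B$ steps. By Lemma 4, the program loops if and only if $M$ halts within $B$ steps. ∎

## 5 The Limits of Loop Inference

### 5.1 Linear Constraints

**Definition 5 (Stack).** A *stack* in a constraint domain consists of a nonempty set $S\subseteq D$ and two injections $f_0,f_1:S\to S$ with disjoint images. The graph of each injection must be defined by a constraint, possibly with local variables.

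For instance, finite trees with two unary function symbols have a stack.

We use Hooper's theorem [11]: *it is undecidable whether a deterministic Turing machine has an infinite computation from some configuration, where the tape may have infinitely many non-blank cells.* By compactness of the space of configurations, this property is equivalent to having computations of every length. The encoding below is the usual one, see [2].

**Proposition 2.** *If a domain has a stack, then looping of binary programs is undecidable, and some looping binary program has no looping unfolding. In particular, the domain is not small.*

*Proof.* Let $M$ be a Turing machine with tape alphabet $\Gamma$. Compositions of $f_0$ and $f_1$ of a fixed length give injections $f_e:S\to S$, for $e\in\Gamma$, with pairwise disjoint images.

We use a predicate symbol $p_{s,a}$ for each control state $s$ and scanned symbol $a$. Suppose that in this situation $M$ writes $a'$, moves right and enters $s'$. For each $e\in\Gamma$, take the rule
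$$p_{s,a}(L,R)\leftarrow L'=f_{a'}(L)\land R=f_e(R')\diamond p_{s',e}(L',R').$$
Left moves are symmetric. Call the resulting program $P_M$.

Decode each value into an infinite word by $\mathit{dec}(f_e(x)):=e\cdot\mathit{dec}(x)$, using the blank word for values outside all the images. This maps runs of $P_M$ to computations of $M$. Conversely, a computation of length $\ell$ scans at most $\ell$ cells on each side of its starting position. Encoding each side as $f_{e_1}(\cdots f_{e_\ell}(x_0)\cdots)$, where $x_0\in S$, gives a corresponding run. Undecidability follows from Lemma 4 and Hooper's theorem.

For the second claim, consider a word of rules whose successive predicate symbols match. By the above, it is feasible if and only if the head, whenever it returns to a cell, finds the symbol it last wrote there.

Let $r_w$ be a recursive unfolding. In a power of $w$, consecutive visits to a cell are at most $|w|$ steps apart if the net displacement of $w$ is zero. Otherwise they are less than $|w|^2$ steps apart. So any violation in a power of $w$ already occurs in $w^{|w|+2}$, and it is decidable whether $r_w$ loops.

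Thus "some unfolding of $P_M$ loops" and "$P_M$ does not loop" are both semi-decidable, and they exclude each other. If one of them held for every $M$, looping of $P_M$ would be decidable. So both fail for some $M$. The last claim follows from Theorem 1. ∎

**Theorem 4 (Linear Dichotomy).** *Consider binary programs over $\mathit{Lin}(\mathbb K,\Lambda)$, where $\mathbb K\in\{\mathbb Z,\mathbb Q,\mathbb R\}$.*

1. *If $\Lambda\subseteq\{X,\,X-Y,\,X+Y\}$, then every looping program has a TN unfolding, and looping is EXPSPACE-complete.*
2. *Otherwise, some looping program has no looping unfolding, and looping is undecidable.*

*Proof.* The first part follows from Lemma 3 and Theorems 1 and 3. For the second, we construct a stack from a non-octagonal form $F\in\Lambda$.

If $F$ has two coefficients of different absolute values, set its other variables to $0$. Otherwise $F$ has at least three coefficients, all equal to $\pm1$. In that case, identify two variables whose coefficients have the same sign, keep a third variable, and set the rest to $0$.

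In both cases we can express all comparisons $aX+a'Y\bowtie k$ for some integers with $|a|>a'>0$. Put $\mu:=-a/a'$, so that $|\mu|>1$. The relation $Y=\mu X$ is expressible. Choose $j$ with $\lambda:=\mu^j\ge4$.

Over $\mathbb Q$ or $\mathbb R$, take $S:=[0,2]$ and $f_e(x):=x/\lambda+e$ for $e\in\{0,1\}$. This is a stack.

Over $\mathbb Z$, the constraint $-a'<aX+a'Y\le0$ defines $Y=\lfloor\mu X\rfloor$. The $j$-th iterate $G$ of this function satisfies $|G(x)-\lambda x|\le C$ for some constant $C$. Write $|\mu|=m/m'$ in lowest terms, so that $m\ge2$, and choose $i$ with $d:=m^i>C$.

A chain of $i$ equations $Y=\mu X$ between integers can end in exactly the multiples of $d$. Hence $S:=d\mathbb Z$ is defined by a constraint. So are the functions
$$f_e(x):=d\lfloor G(x)/d\rfloor+ed\qquad(x\in S,\ e\in\{0,1\}),$$
since $d\lfloor u/d\rfloor$ is the unique $y\in S$ with $0\le u-y<d$.

We have $|f_e(x)-\lambda x|<2d$, whereas $|\lambda x-\lambda x'|\ge4d$ for distinct $x,x'\in S$. Also $f_0(x)\ne f_1(x)$. So this is a stack, and Proposition 2 applies. ∎

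### 5.2 Semialgebraic Constraints

Call a domain *semialgebraic* if its universe is $\mathbb R$, its basic relations are semialgebraic with arbitrary real coefficients, and every first order formula is a constraint.

For $\gamma\in\mathbb R$, let $\mathcal O_\gamma$ be the structure on $\mathbb R$ with the relations
$$X-Y\le k,\qquad X+Y\le\gamma+k\qquad(k\in\mathbb Q).$$
Finitely many of these relations become relations of $\mathit{Oct}(\mathbb R)$ under a change of variable $x\mapsto m(x-\gamma/2)$. So $\mathcal O_\gamma$ is small.

**Theorem 5 (Smallness Is Necessary).** *Let $\mathcal D$ be a semialgebraic domain containing $X\le k$ and $X-Y\le k$ for every $k\in\mathbb Q$. The following are equivalent:*

1. *$\mathcal D$ is small;*
2. *every looping binary program has a TN unfolding;*
3. *every looping binary program has a looping unfolding;*
4. *for some $\gamma$, every relation of $\mathcal D$ is definable with parameters in $\mathcal O_\gamma$.*

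*Proof.* The implications $4\Rightarrow1\Rightarrow2\Rightarrow3$ follow from Lemma 2, Theorem 1 and Proposition 1. We assume 3 and prove 4.

Here *definable* means definable in $\mathcal D$ without parameters. The order, the rational constants and the rational translations are definable. A *local map* is a definable $C^1$ function on a nonempty open interval with rational endpoints.

*Step 1: the derivative of a local map takes only the values $0$, $1$ and $-1$.*

Suppose not. Restricting the map, and inverting it if necessary, we obtain a definable function $g$ with $0<|g'|\le\kappa<1$ on a closed interval $I$ with distinct rational endpoints. After adding a rational constant, we have $g(I)\subseteq I$. The image of some iterate of $g$ is shorter than a third of $I$. Two rational translates of this iterate then have disjoint images inside $I$. They form a stack, which contradicts 3 by Proposition 2.

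*Step 2: if $x\mapsto x+\alpha$ is a local map, then $\alpha$ is rational.*

Suppose that $\alpha$ is irrational. Using finitely many rational translations, we may assume that $0<\alpha<1$ and that the map is definable on $[0,1]$. The two rules
$$p(X)\leftarrow 0\le X<1\land0\le Y<1\land Y=X+\alpha-e\diamond p(Y)\qquad(e\in\{0,1\})$$
have an infinite run. Each of their unfoldings translates by a nonzero amount within a bounded interval, so it does not loop. This contradicts 3.

If $x\mapsto\gamma-x$ and $x\mapsto\gamma'-x$ are local maps, we can compose them with a suitable rational translation in between. It follows that $\gamma'-\gamma\in\mathbb Q$. Fix one such $\gamma$, or put $\gamma:=0$ if there is none. Call a function of $x_1,\dots,x_n$ *basic* if it is a real constant, $x_i+k$, or $\gamma+k-x_i$, where $k\in\mathbb Q$.

*Step 3: if a definable function $f$ is $C^1$ on a connected open set $U\subseteq\mathbb R^n$, it coincides on $U$ with a basic function.*

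Let $a\in U$ be a rational point, and let $e_i$ be the $i$-th unit vector. Near $0$, the function $t\mapsto f(a+te_i)$ is a local map. So $\partial_if(a)\in\{0,1,-1\}$. By density, continuity and connectedness, the gradient of $f$ is constant on $U$.

Suppose that $\partial_if$ and $\partial_jf$ are nonzero, with $i\ne j$. If they are equal, then $t\mapsto f(a+te_i+te_j)$ has slope $\pm2$. Otherwise, say $\partial_if=1$ and $\partial_jf=-1$. Choose a rational $k$ close to $f(a)$ and put $\rho(t):=f(a+te_j)-k$. Then $t\mapsto f(a+te_i+\rho(t)e_j)$ is a local map of slope $2$ near $0$.

Both cases contradict Step 1. So $f$ is constant or has the form $\pm x_i+c$ on $U$. By Step 2, it is basic.

*Step 4: every definable set is definable with parameters in $\mathcal O_\gamma$.*

Call sets of the latter kind *tame*. Both structures are o-minimal, since all their definable sets are semialgebraic. We use cell decomposition [7, Chap. 3]: every definable subset of $\mathbb R^{n+1}$ is a finite union of definable cells. Each cell is the graph of a continuous definable function on a cell $C\subseteq\mathbb R^n$, or the band between two such functions, where $\pm\infty$ are allowed. Cells are connected.

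We argue by induction on $n$, the case of $\mathbb R^0$ being trivial. The base cell $C$ is tame by the induction hypothesis. It suffices to show that a continuous definable function $f:C\to\mathbb R$ has a tame graph. This is clear if $C$ is a point. Otherwise a coordinate projection maps $C$ homeomorphically onto an open cell, so we may assume that $C$ is open.

Being semialgebraic, $f$ is $C^1$ on a dense open subset of $C$ with finitely many connected components. By Step 3 and continuity, there are basic functions $g_1,\dots,g_m$ such that
$$f(x)\in\{g_1(x),\dots,g_m(x)\}\qquad\text{for all }x\in C.$$
By cell decomposition in $\mathcal O_\gamma$, partition $C$ into finitely many connected tame sets, on each of which every $g_i-g_j$ vanishes either everywhere or nowhere. On one such set, the sets $\{f=g_i\}$ are relatively closed, cover it, and are pairwise equal or disjoint. By connectedness, $f$ equals a single $g_i$ there. Hence the graph of $f$ is tame. ∎

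### 5.3 Rules with Several Body Atoms

We now allow rules $H\leftarrow c\diamond B_1,\dots,B_m$ with $m\ge0$, under the usual CLP semantics.

If atoms may be selected in any order, nothing new happens. Form the binary program whose rules are all the $H\leftarrow c\diamond B_i$. By König's lemma, an infinite derivation of the original program contains an infinite chain of atoms, each introduced by resolving the previous one. This chain gives an infinite derivation of the binary program. Conversely, a derivation of the binary program can be reproduced by never selecting the other atoms. So Corollary 1 and Theorem 3 also decide whether some query has an infinite derivation under some selection of atoms.

Leftmost selection is different, because solving an atom may supply infinitely many distinct constraints to the atoms on its right. The next proof adapts Hooper's idea of restarting a computation inside each of its own steps.

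**Theorem 6.** *For programs with difference constraints over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$ and at most two body atoms per rule, it is undecidable whether some atomic query has an infinite leftmost derivation.*

*Proof.* Let $M$ be a deterministic counter machine. Represent a configuration by a tuple $\tilde X$ holding the elapsed time $X_0$, the instruction number and the counters. The transition relation is a finite union of difference constraints $\mathit{step}_j(\tilde X,\tilde Y)$, each implying $Y_0=X_0+1$. Let $\tilde c_0,\tilde c_1,\dots$ be the computation from time $0$ and zero counters. Take the rules
$$\begin{aligned}
p(\tilde X,\tilde Z)&\leftarrow\tilde X=\tilde Z,\\
p(\tilde X,\tilde Z)&\leftarrow X_0<Z_0\land\mathit{step}_j(\tilde X,\tilde Y)\diamond p(\tilde c_0,\tilde X),\ p(\tilde Y,\tilde Z)\qquad\text{for each }j.
\end{aligned}$$

Suppose that $M$ does not halt. By induction on $m$, the atom $p(\tilde c_0,\tilde c_m)$ has a successful derivation: apply the second rule at $\tilde c_0,\dots,\tilde c_{m-1}$, solve each left atom by the induction hypothesis, and finish with the first rule. Hence $\langle p(\tilde c_0,\tilde Z)\mid\mathit{true}\rangle$ has an infinite leftmost derivation through the atoms $p(\tilde c_i,\tilde Z)$. Its only constraints on $\tilde Z$ are $i<Z_0$ for $i=0,1,\dots$

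Suppose now that $M$ halts in $\tilde c_H$, and that there is an infinite leftmost derivation. It contains an infinite chain of selected atoms $A_0,A_1,\dots$, where $A_{i+1}$ is the left or the right body atom of the rule applied to $A_i$. In a right link, the left atom has been completely solved before $A_{i+1}$ is selected.

Fix $m$ and a solution of the constraint accumulated when $A_m$ is selected. By induction on successful derivations, if an atom with value $p(\tilde a,\tilde b)$ has been solved, then $\tilde b$ is reachable from $\tilde a$. So the first argument of each of $A_1,\dots,A_m$ is among $\tilde c_0,\dots,\tilde c_H$.

Consider the links from $A_1$ to $A_m$. A right link preserves $Z_0$ and increments $X_0$, so at most $H$ right links are consecutive. A left link replaces $Z_0$ by a strictly smaller number in $\{0,\dots,H\}$, so there are at most $H+1$ left links. Thus $m$ is bounded in terms of $H$, a contradiction.

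Therefore an infinite leftmost derivation exists if and only if $M$ does not halt. ∎

## 6 Connections with Earlier Results

**Filters.** A filter $\Delta$ of [20] consists of a set $\tau$ of argument positions and a satisfiable condition $\delta$ on them. A query is $\Delta$-more general than another if it is more general outside $\tau$ and satisfies $\delta$ on $\tau$. The filter is derivation neutral if every derivation step can be matched from every $\Delta$-more general query, with a $\Delta$-more general result. The criterion of [20] asks for such a filter under which the body of a rule is $\Delta$-more general than its head.

Over a small domain, Theorem 1 finds a TN unfolding whenever that criterion succeeds. The converse fails.

**Example 5 (Example 3 continued).** No filter proves that $r$, or any unfolding of $r$, loops.

- If $\tau$ is empty, the body must be more general than the head. But $X=Y+1$ is possible in the head and impossible in the body.
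- If $\tau$ contains all positions, each state satisfying $\delta$ must have a successor satisfying $\delta$. This would give an infinite run.
- Otherwise, fix values on $\tau$ that satisfy $\delta$. They must be compatible with the remaining arguments of every step. But steps can be translated arbitrarily far in either direction, and then $Y<X<Z$ fails.

What can be ignored in this example are the large *differences* between arguments, and no set of positions expresses this.

**Algebraic difference equations.** The closest precedent for Theorem 1 is due to Ovchinnikov, Pogudin and Scanlon [19]. Using dimension and degree, they show that a consistent system of polynomial difference equations has a skew-periodic solution, and they derive a decision procedure. This was extended to differential-difference equations in [16]. Theorem 1 shows that, for constant coefficients, periodicity needs only the countability of types. It therefore also covers ordered domains, to which those geometric arguments do not apply. We do not recover the explicit bounds of [19] or its treatment of non-constant coefficients. Our proof is related to the folklore fact that a continuous map on a nonempty countable compact metric space has a periodic point.

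**Counter machines.** Kari and Ollinger [13] showed that it is decidable whether all runs of a counter machine have uniformly bounded length. Dudenhefner [8] gave a certified procedure for two counters. There, counters are compared with zero and change by at most one per step, so a large counter stays large for a long time. Theorem 3 also allows resets, copies, comparisons between variables and unbounded nondeterministic choices, and it determines the complexity. The separation of scales in Theorem 2 is in the spirit of Rackoff [22], and the repeated squaring in the lower bound is Lipton's idea [17]. Turing machines that run forever without periodic behaviour, which underlie Proposition 2, are constructed explicitly in [3].

**Linear loops.** Bozga, Iosif and Konečný [5] call a relation with runs of every length *$*$-consistent*. They decide termination for one octagonal relation and for flat programs with octagonal loops. Theorem 3 concerns $*$-consistency and places no restriction on the control structure. Frohn et al. [10] decide boundedness of run lengths for classes of single-path affine loops. The existence of an infinite run of one linear constraint rule is decidable over $\mathbb R$ and $\mathbb Q$ [14, 23] and undecidable over $\mathbb Z$ [23]. By Theorem 4, no test on single unfoldings can be complete for programs over the full linear domains.

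## 7 Conclusion

Over a small constraint domain, a binary program loops exactly when one of its unfoldings is type neutral. Among the first order semialgebraic extensions of rational difference constraints, smallness characterizes the domains where testing single unfoldings is enough. Among the linear domains of Definition 2, looping is decidable exactly in the octagonal case, where it is EXPSPACE-complete.

Two questions remain. First, adding an irrational translation to difference constraints destroys completeness, but we do not know whether it also destroys decidability. Second, our proof that smallness is necessary uses the geometry of the reals. A characterization of completeness for arbitrary constraint domains is still missing.
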